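\documentclass[conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{cite}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[T1]{fontenc}
\let\labelindent\relax
\usepackage{enumitem}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pD}{p^{\rm D}}
\newcommand{\one}{\mathbf{1}}

\title{\LARGE \bf Playing with Peers: Optimal Expected Peaks from a Relative Coincident Peak Charge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Demand charges are meant to steer flexible consumption away from the system peak. Shah and Marden showed that, under uncertain load, neither anytime peak pricing (AP) nor coincident peak pricing (CP) always gives the lower worst-case peak, and asked for a mechanism that combines their merits for general load distributions. We show that a small change to CP makes it exactly optimal in expectation: refund its revenue to the flexible users in proportion to their energy use. Suppose that there are at least two such users, and that they share a forecast, differ only in size, and face uniform energy rates. Then for every bounded load distribution a pure Nash equilibrium exists, and every equilibrium, even a coarse correlated one, has the smallest expected peak that direct scheduling could achieve. In contrast, CP and all its convex progressive variants can miss the optimum by a factor approaching $5/4$ over long horizons, however many users there are. Scaling the new charge by a power of the system peak drives the \emph{worst-case} peak to its optimum as the power grows, for each bounded distribution. The limit cannot be avoided: a bounded, distribution-free mechanism that always has approximate equilibria, and whose worst-case peak is never above that of AP, is never below it either.
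\end{abstract}

\section{Introduction}

Power networks are sized for their peak load, and a growing share of that load can be moved in time. Providers influence it through demand charges. \emph{Anytime peak pricing} (AP) bills a user for their own maximum consumption, so it flattens each user regardless of the state of the grid. \emph{Coincident peak pricing} (CP) bills consumption at the moment of the system peak, so it rewards users for predicting and avoiding that moment.

Shah and Marden \cite{SM} compared the two by their worst-case equilibrium peaks. CP is optimal when the inflexible load is known, but it can be worse than AP when that load is random. They asked whether some mechanism keeps the advantages of both for general distributions. Their candidate was \emph{progressive peak pricing} (PP), which is convex in a user's peak-time consumption. Under uncertainty, they analyzed it for distributions in which users cannot affect the probability that a period is the peak.

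This paper treats arbitrary bounded distributions and compares against the best schedule the provider could impose. The obstacle is market power: a user who can move the peak will try to hold it in a period where they consume little. We remove this incentive by billing each user's peak-time consumption \emph{relative to that of the other flexible users}, and call the result \emph{relative peak pricing} (RP). With uniform energy rates, RP is equivalent to collecting the CP charge and refunding it in proportion to energy use. It needs no forecast and no data beyond what CP already uses.

Our main result, Theorem~\ref{thm:main}, concerns two or more users who share a forecast and differ only in size. It shows that RP always has a pure Nash equilibrium and that every coarse correlated equilibrium is exactly socially optimal. With uniform rates, this means that the expected peak is minimized. No smoothness of the distribution and no large-market limit is needed, and the peak can be replaced by any convex function of the load profile.

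The comparison with peers is essential. CP, PP and every other convex nondecreasing charge on a user's own peak-time consumption can be inefficient by a constant factor in arbitrarily large markets. Already with two periods, no bounded charge based on a user's own consumption and the time of the peak is always optimal (Theorem~\ref{thm:alone}). With three or more periods, refunded CP is also, up to scale, the only bounded revenue-neutral charge on peak-time consumption under which a user who follows an optimal schedule never pays in expectation (Theorem~\ref{thm:unique}).

We then return to the worst-case criterion of \cite{SM}, again with uniform rates (Theorem~\ref{thm:worst}). Making RP progressive in the \emph{system} peak keeps it optimal for known loads. For every distribution, its worst-case peak tends to the optimum as the exponent grows. A threshold version keeps the peak within any capacity that some schedule can respect. On the other hand, no single bounded, distribution-free mechanism matches the better of AP and CP on every instance.

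Earlier work on CP mostly analyzes the existing tariff \cite{Baldick,SM}. Chen, Sethuraman and Xu \cite{CSX} solve a deterministic two-period game and find an efficiency loss, and Zhang et al.\ \cite{Zhang} simulate learning dynamics and observe herding. Cost sharing and marginal-cost schemes \cite{MR,Samadi} align individual bills with the system objective, but alignment is not enough when that objective is a maximum. Two equal users who each fill a different one of $T$ empty periods cannot lower the peak unilaterally, although it is $T/2$ times the optimum. Large-market results for aggregative games \cite{Pacc} assume regular prices, whereas the CP price can jump.

The idea behind RP comes from economics. Relative payments appear in yardstick competition \cite{Shleifer}, public good provision \cite{Falkinger} and refunded emission taxes \cite{GR}. Closest to our work, Schaffer \cite{Schaffer}, Vega-Redondo \cite{VR}, and Al\'os-Ferrer and Ania \cite{AA} showed that relative payoffs favor the competitive outcome among identical firms, and Lundgren \cite{Lundgren} proposed them as a remedy for collusion. The existence part of Theorem~\ref{thm:main} and the protection of optimal users adapt their observation, through an argument in the style of Minty \cite{Minty}. Similarly, a lone forecaster who can influence an outcome is hard to score \cite{Oest}, and zero-sum scoring helps \cite{Hudson}. Our contribution is to bring this idea to demand charges and to prove that \emph{all} equilibria are optimal for vector schedules, unequal sizes and discontinuous random prices, together with the necessity, uniqueness and worst-case results above.

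Section~\ref{sec:model} sets up the model, Section~\ref{sec:results} states the results, and Section~\ref{sec:conclusion} concludes. \textbf{The proofs are collected in the Appendix.}

\section{Electricity Market Model}\label{sec:model}

Following \cite{SM}, we consider $T\ge2$ periods and two groups of users.

\vspace{.2cm}
\noindent\textbf{\emph{-- Flexible users:}} There are $N\ge2$ \emph{Players}. Player $i$ has requirement $r_i>0$ and market share $s_i\triangleq r_i/R$, where $R\triangleq\sum_i r_i$. Their action is $a_i=r_iu_i$, where the \emph{shape} $u_i$ lies in a nonempty compact convex set $U\subset\mathbb{R}^T_{\ge0}$. They bear a cost $r_ic(u_i)$, where $c$ is continuous and convex. We write $x\triangleq\sum_i a_i$ for the flexible load.

In the \emph{basic market}, $U=\{u\ge0:\sum_t u^t=1\}$ and $c$ is constant. This is the market of \cite{SM} with uniform time-of-use rates and requirements met with equality, so that $r_i$ can be read from the meter. General $U$ and $c$ allow power limits, time-of-use rates and discomfort. If the $r_i$ are registered in advance, they also allow overconsumption up to any cap.

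\vspace{.2cm}
\noindent\textbf{\emph{-- Inflexible users:}} The \emph{baseline load} $b\in\mathbb{R}^T_{\ge0}$ is drawn from a distribution $B$ with bounded support. The Players know $B$ and act before $b$ is realized.

\vspace{.2cm}
The \emph{peak demand} is $P(a;b)\triangleq\max_t(b^t+x^t)$, and $\hat t$ is the earliest period that attains it. A \emph{mechanism} ${\rm M}$ specifies demand charges $d_i^{\rm M}(a;b)$, and Player $i$ minimizes
\[
J_i^{\rm M}(a)\triangleq r_ic(u_i)+\E_B\big[d_i^{\rm M}(a;b)\big].
\]
We denote this game by $\mathcal G^{\rm M}$. Throughout, charges are Borel measurable, \emph{distribution-free} (they do not depend on $B$), and \emph{bounded} when $b$ ranges over a bounded set. For a demand rate $\pD>0$ and $\delta\ge1$, the mechanisms of \cite{SM} are
\[
d_i^{\rm AP}=\pD\max_t a_i^t,\quad d_i^{\rm CP}=\pD a_i^{\hat t},\quad d_i^{\rm PP}=\pD\big(a_i^{\hat t}\big)^\delta .
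\]

\begin{definition}
A random action profile $a$, independent of $b$, is an \emph{$\varepsilon$-coarse correlated equilibrium} ($\varepsilon$-CCE) if
\[
\E\big[J_i^{\rm M}(a)\big]\le\E\big[J_i^{\rm M}(a_i',a_{-i})\big]+\varepsilon
\]
for every Player $i$ and every fixed action $a_i'$. If $a$ is not random, it is an \emph{$\varepsilon$-Nash equilibrium}. We omit $\varepsilon$ when it is $0$.
\end{definition}

Mixed and correlated equilibria are CCE, and the empirical play of no-regret learners is an $\varepsilon$-CCE with $\varepsilon\to0$. Let $\mathcal A^{\rm M}(\varepsilon)$ be the set of $\varepsilon$-Nash equilibria. We call ${\rm M}$ \emph{well-posed} if this set is nonempty for every $B$ and every $\varepsilon>0$.

\begin{definition}
Let $\bar P(a)\triangleq\max_{b\in{\rm supp}(B)}P(a;b)$. The \emph{expected} and \emph{worst-case equilibrium peaks} are
\begin{align*}
\mathcal E(\mathcal G^{\rm M})&\triangleq\lim_{\varepsilon\to0^+}\ \sup_{a\in\mathcal A^{\rm M}(\varepsilon)}\E_B[P(a;b)],\\
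\mathcal P(\mathcal G^{\rm M})&\triangleq\lim_{\varepsilon\to0^+}\ \sup_{a\in\mathcal A^{\rm M}(\varepsilon)}\bar P(a).
\end{align*}
\end{definition}

The second quantity is the metric of \cite{SM}. Our benchmarks are $\mathcal E^*\triangleq\min_a\E_B[P(a;b)]$ and $\mathcal P^*\triangleq\min_a\bar P(a)$. These are the values achieved by a provider who knows $B$ and schedules the Players directly, so no mechanism can improve on them.

\section{Peak Analysis}\label{sec:results}

We first define relative peak pricing and show that it is optimal. We then explain why it must take this form, study worst-case peaks, and relax the assumptions on the Players.

\subsection{Relative Peak Pricing}

\noindent\emph{\textbf{-- Relative peak pricing}} (${\rm RP}$): Player $i$ pays for their peak-time consumption, less what they would have consumed with the average shape of their peers:
\begin{equation}\label{eq:rp}
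d_i^{\rm RP}(a;b)\triangleq\pD\Big(a_i^{\hat t}-\frac{r_i}{R-r_i}\sum_{j\ne i}a_j^{\hat t}\Big).
\end{equation}
Multiplying \eqref{eq:rp} by $1-s_i$ gives the \emph{refund form}
\begin{equation}\label{eq:refund}
\pD a_i^{\hat t}-s_i\,\pD x^{\hat t}.
\end{equation}
This is the CP charge minus a pro-rata share of CP revenue, so these payments always sum to zero. When $c$ is constant, the two forms have the same equilibria. Network costs can be recovered through any fee that does not depend on the shapes.

The same construction applies to other objectives. Let $\ell:\mathbb{R}^T\to\mathbb{R}$ be a convex \emph{loss}, and let $g$ be a Borel selection of its subgradients. \emph{RP with loss $\ell$} charges
\begin{equation}\label{eq:rpl}
\Big(a_i-\frac{r_i}{R-r_i}\sum_{j\ne i}a_j\Big)\cdot g(b+x).
\end{equation}
The loss $\ell(L)=\pD\max_tL^t$ gives \eqref{eq:rp}. An average of four monthly maxima gives a relative version of the Texas tariff. The \emph{social cost} is
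\[
W(a)\triangleq\sum_ir_ic(u_i)+\E_B[\ell(b+x)].
\]
By convexity, its minimum $W^*$ is attained when all Players use a common shape. We call any such shape \emph{optimal}. Let $s\triangleq\min_is_i$ and $\ln^+y\triangleq\max(\ln y,0)$.

\begin{theorem}\label{thm:main}
Consider RP with a convex loss $\ell$, for any $N\ge2$, requirements $r_1,\dots,r_N$, common $U$ and $c$, and distribution $B$ with bounded support.
\begin{enumerate}[label=(\alph*)]
\item For every optimal shape $u^*$, the profile $a_i=r_iu^*$ is a Nash equilibrium.
\item Every CCE satisfies $W(a)=W^*$ almost surely. Moreover, the supremum of $\E[W(a)]$ over all $\varepsilon$-CCE tends to $W^*$ as $\varepsilon\to0$.
\item There is a constant $D>0$ such that, for all $\varepsilon>0$, every $\varepsilon$-Nash equilibrium satisfies
\[
W(a)\le W^*+\frac{\varepsilon}{s}+\varepsilon\ln^+\frac{sD}{\varepsilon}.
\]
For the charge \eqref{eq:rp} in the basic market, one can take $D=\pD R$, regardless of $B$ and $T$.
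\end{enumerate}
\end{theorem}

The reason is that a Player who departs from their peers' shape pushes the peak toward the periods in which they consume relatively more. They therefore pay at least the social cost of the departure. Conversely, if the peers' shape is not optimal, a step toward the optimum earns a strict reward. Since the game is zero-sum after weighting, such an opportunity cannot remain in equilibrium.

\begin{corollary}\label{cor:basic}
In the basic market, for every $B$, both \eqref{eq:rp} and \eqref{eq:refund} have a pure Nash equilibrium, all their CCE minimize the expected peak, and
\[
\mathcal E(\mathcal G^{\rm RP})=\mathcal E^*.
\]
A Player who uses an optimal shape has expected charge at most $0$, whatever the others do. Under \eqref{eq:refund}, no coalition can lower its total expected bill by deviating from an equilibrium of Theorem~\ref{thm:main}(a).
\end{corollary}

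\subsection{Necessity of Peer Comparison}

Call a mechanism \emph{stand-alone} if it has the form $d_i=f_i(a_i,\hat t)$. This class contains AP, CP, PP, their combinations, and the piecewise linear charges suggested in \cite{SM}.

\begin{theorem}\label{thm:alone}
Consider the basic market with any requirements $r_1,\dots,r_N$.
\begin{enumerate}[label=(\alph*)]
\item For $T\ge3$, there is a two-point distribution $B$ for which $\mathcal P(\mathcal G^{\rm RP})=\mathcal P^*=\mathcal E^*$, while
\[
\frac{\mathcal E(\mathcal G^{\rm M})}{\mathcal E^*}\ge\frac{5T-4}{4T-2},\qquad
\frac{\mathcal P(\mathcal G^{\rm M})}{\mathcal P^*}\ge\frac{3T-2}{2T-1}
\]
for AP and for every mechanism $d_i^{\rm M}=f_i(a_i^{\hat t})$ with convex nondecreasing $f_i$.
\item For $T=2$, every well-posed, bounded, stand-alone mechanism has $\mathcal E(\mathcal G^{\rm M})>\mathcal E^*$ for some $B$.
\end{enumerate}
\end{theorem}

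The ratios in (a) tend to $5/4$ and $3/2$ as $T$ grows. They depend neither on the number of Players nor on how progressive the charge is.

\vspace{.1cm}
\noindent\textbf{Example 1: Holding the Peak in Place.} Let $T=3$ and $R=10$, and let $b$ be $(2,0,0)$ or $(5,0,0)$ with equal probability. Under CP and PP, the load $x=(2,4,4)$, split pro rata, is an equilibrium with peaks $4$ and $7$. On the mild day, even a tiny Player who moved load out of period $1$ would tip the peak into a period where they consume at least twice as much. Under RP the peers also consume twice as much there, so this penalty cancels. The equilibrium load is then $(0,5,5)$, and the peak is $5$ on both days.
\vspace{.1cm}

Among charges computed from peak-time meter readings, two of the properties established above determine the refund form.

\begin{theorem}\label{thm:unique}
Consider the basic market with $T\ge3$, and bounded charges that depend only on $(a_1^{\hat t},\dots,a_N^{\hat t})$. Suppose that
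\begin{enumerate}[label=(\roman*)]
\item the charges always sum to zero, and
\item for every $B$, a Player who uses a shape minimizing the expected peak has expected charge at most $0$, whatever the others do.
\end{enumerate}
Then the charges are given by \eqref{eq:refund} for some $\pD\ge0$.
\end{theorem}

\subsection{Worst-Case Peaks}

A schedule that minimizes the expected peak can still do badly on rare days. To protect against them, we keep the charge linear in each Player's consumption and let the \emph{rate} depend on the system peak. Let ${\rm RP}_\delta$, for $\delta\ge1$, multiply \eqref{eq:rp} by $\delta P(a;b)^{\delta-1}$. Let ${\rm RP}[C]$ levy \eqref{eq:rp} only when $P(a;b)>C$. Write $\bar b^t$ for the largest value of $b^t$ on the support of $B$, and let
\[
q(\gamma)\triangleq\min_t\mathbb P\big[b^t\ge\bar b^t-\gamma\big],
\]
which is positive for every $\gamma>0$.

\begin{theorem}\label{thm:worst}
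Consider the basic market.
\begin{enumerate}[label=(\alph*)]
\item For every $B$, $\delta\ge1$ and $\gamma>0$,
\[
\mathcal P(\mathcal G^{{\rm RP}_\delta})\le\gamma+q(\gamma)^{-1/\delta}\,\mathcal P^*.
\]
Hence $\mathcal P(\mathcal G^{{\rm RP}_\delta})=\mathcal P^*$ if $b$ is deterministic, and $\lim_{\delta\to\infty}\mathcal P(\mathcal G^{{\rm RP}_\delta})=\mathcal P^*$ for every $B$.
\item For every $B$ with $\mathcal P^*\le C$, we have $\mathcal P(\mathcal G^{{\rm RP}[C]})\le C$.
\item Let ${\rm M}$ be well-posed, bounded and distribution-free. If $\mathcal P(\mathcal G^{\rm M})\le\mathcal P(\mathcal G^{\rm AP})$ for every $B$, then equality holds for every $B$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:worst} answers the question of \cite{SM} in its own metric. Whenever AP, CP or PP has a suboptimal worst-case peak, ${\rm RP}_\delta$ is strictly better for all large $\delta$. How large $\delta$ must be depends on $B$, and by (c) this is unavoidable. Indeed, since CP beats AP for some deterministic loads \cite{SM}, no mechanism in our class is always as good as both.

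Part (b) offers another route when billing is repeated with a fixed unknown $B$ and an equilibrium of the one-cycle game is played each time. Start from $C=0$ and raise $C$ by $\gamma$ whenever it is exceeded. Increases stop once $C\ge\mathcal P^*$, so at most $\lceil\mathcal P^*/\gamma\rceil$ billing cycles ever have a peak above $\mathcal P^*+\gamma$.

\vspace{.1cm}
\noindent\textbf{Example 2: A Risky Forecast.} In the second example of \cite{SM}, $R=12$, and $b$ is $(12,0)$ with probability $0.6$ and $(0,12)$ otherwise. Here $\mathcal P^*=18$, while CP and plain RP both have worst-case peak $24$. For $\delta>1$, ${\rm RP}_\delta$ gives $36k/(1+k)$ with $k=1.5^{1/(\delta-1)}$. This is $21.6$ at $\delta=2$ and about $18.9$ at $\delta=5$. The mechanism ${\rm RP}[18]$ gives exactly $18$.

\subsection{Different Users and Different Forecasts}

So far, the Players have shared $U$, $c$ and their information. Each assumption can be relaxed at some cost in the conclusion.

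\begin{proposition}\label{prop:ext}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Suppose that the Players are divided into classes of at least two, that each class has its own $U$ and $c$, and that \eqref{eq:rpl} compares each Player only with their class. Then a socially optimal Nash equilibrium exists. If $x\mapsto\E_B[\ell(b+x)]$ is differentiable, every pure Nash equilibrium is socially optimal. This holds for the peak loss whenever $B$ has a density.
\item In the basic market with the charge \eqref{eq:rp}, let $(a,b)$ have any joint distribution with $b\sim B$ under which no Player gains more than $\varepsilon$ in expectation by switching to a fixed action. Then
\[
\E[P(a;b)]\le\mathcal E^*+\max_ir_i+(N-1)\varepsilon/\pD .
\]
\end{enumerate}
\end{proposition}

With $\varepsilon=0$, part (b) covers every Bayes--Nash equilibrium under arbitrary private forecasts with common prior $B$. Such forecasts cannot raise the expected peak above that of the best fixed schedule by more than one Player's requirement. By Theorem~\ref{thm:alone}(a), CP has no such guarantee.

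\section{Conclusion}\label{sec:conclusion}

Coincident peak pricing gives users a stake in when the peak occurs, and neither a large market nor a progressive charge removes the resulting inefficiency. Comparing users with their peers does. For users who share a forecast and differ only in size, every equilibrium of RP is optimal, for every bounded distribution and every convex loss. In the basic market, variants of RP bring the worst-case peak arbitrarily close to its optimum, which no bounded distribution-free mechanism attains on all instances.

Several questions remain. With private forecasts, our bound compares against the best fixed schedule, and it would be better to compare against the best use of those forecasts. We also leave open the treatment of users who have no comparable peer, and of users who revise their schedules as the load is revealed.

\appendix

Below, $e_t$ is the $t$-th unit vector and $\one$ is the all-ones vector.

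\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:basic}}

We first make the cost $c$ linear by adding a coordinate. Define the compact convex set
\[
Z\triangleq\{(u,\lambda):u\in U,\ c(u)\le\lambda\le\max\nolimits_Uc\},
\]
and for $z=(u,\lambda)\in Z$ let
\begin{align*}
\Phi(z)&\triangleq\E_B[\ell(b+Ru)]+R\lambda,\\
G(z)&\triangleq R\,\big(\E_B[g(b+Ru)],\,1\big).
\end{align*}
The function $\Phi$ is continuous and convex. The map $G$ is bounded, since subgradients of $\ell$ are bounded on bounded sets. Taking expectations in the subgradient inequality gives
\begin{equation}\label{eq:sub}
\Phi(z')\ge\Phi(z)+(z'-z)\cdot G(z)\qquad\forall z,z'\in Z.
\end{equation}

Represent Player $i$'s action by $z_i=(u_i,c(u_i))$. Define the market mean, the peer means, and weights by
\[
m\triangleq\sum_js_jz_j,\quad m_i\triangleq\frac{\sum_{j\ne i}s_jz_j}{1-s_i},\quad w_i\triangleq\frac{1-s_i}{N-1}.
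\]
Then $m$ and $m_i$ lie in $Z$, and
\begin{equation}\label{eq:avg}
\sum_iw_i=1,\qquad\sum_iw_im_i=m.
\end{equation}
We have $W(a)=\Phi(m)$. The set $Z^*$ of minimizers of $\Phi$ is compact and convex. It consists of the points $(u^*,c(u^*))$ with $u^*$ optimal, and $\min\Phi=W^*$.

Let $\lambda_{-i}$ be the last coordinate of $m_i$. By \eqref{eq:rpl},
\[
K_i\triangleq J_i(a)-r_i\lambda_{-i}=s_i(z_i-m_i)\cdot G(m).
\]
Player $i$ cannot affect $\lambda_{-i}$, so we may use $K_i$ as their cost. Since $s_i(z_i-m_i)=m-m_i$, \eqref{eq:avg} gives, at every profile,
\begin{equation}\label{eq:zero}
\sum_iw_iK_i=0.
\end{equation}

For $v\in Z$, define
\begin{align*}
y_i(v)&\triangleq s_iv+(1-s_i)m_i,\\
K_i(v)&\triangleq s_i(v-m_i)\cdot G(y_i(v)).
\end{align*}
If $v=(u,c(u))$, then $K_i(v)$ is Player $i$'s cost after deviating to the shape $u$. Raising the last coordinate of $v$ only increases $K_i(v)$. Thus every $\varepsilon$-CCE satisfies $\E[K_i]\le\E[K_i(v)]+\varepsilon$ for \emph{all} $v\in Z$.

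\begin{claim}\label{cl:sand}
At every profile and for every $v\in Z$,
\[
\Phi(y_i(v))-\Phi(m_i)\le K_i(v)\le\frac{s_i\big(\Phi(v)-\Phi(y_i(v))\big)}{1-s_i}.
\]
\end{claim}
\begin{proof}
Write $y=y_i(v)$. Then
\[
s_i(v-m_i)=y-m_i=\frac{s_i}{1-s_i}(v-y).
\]
Apply \eqref{eq:sub} at $z=y$, first with $z'=m_i$ and then with $z'=v$.
\end{proof}

\subsubsection{Part (a)} Suppose that all Players choose the same $z^*\in Z^*$. Then $m_i=z^*$ and $K_i=0$. By Claim~\ref{cl:sand}, every deviation costs $K_i(v)\ge\Phi(y_i(v))-W^*\ge0$.

\subsubsection{Part (b)} Take an $\varepsilon$-CCE and a point $v\in Z^*$. Average the equilibrium inequalities with weights $w_i$, and use \eqref{eq:zero} and the upper bound in Claim~\ref{cl:sand}. This gives
\begin{equation}\label{eq:cce}
\sum_is_i\,\E\big[\Phi(y_i(v))-W^*\big]\le(N-1)\varepsilon.
\end{equation}

\begin{claim}\label{cl:fix}
If a random profile satisfies \eqref{eq:cce} with $\varepsilon=0$ for every $v\in Z^*$, then $m\in Z^*$ almost surely.
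\end{claim}
\begin{proof}
The integrands are nonnegative. Hence, for each $i$ and each $v\in Z^*$, we have $y_i(v)\in Z^*$ almost surely. Apply this to a countable dense subset of $Z^*$. Since $Z^*$ is closed, almost surely every map $y_i$ sends all of $Z^*$ into $Z^*$.

The map $y_i$ is a contraction with ratio $s_i<1$ and fixed point $m_i$. Iterating it from a point of $Z^*$ shows that $m_i\in Z^*$. Finally, $m\in Z^*$ by \eqref{eq:avg} and convexity.
\end{proof}

This proves the first statement of (b). For the second, take any sequence of $\varepsilon_n$-CCE with $\varepsilon_n\to0$. The set of profiles is compact, so every subsequence has a further subsequence that converges in distribution. The integrands in \eqref{eq:cce} are continuous, so the limit satisfies the hypothesis of Claim~\ref{cl:fix}. Since $W$ is continuous, $\E[W]\to W^*$.

\subsubsection{Part (c)} Let $D>0$ be an upper bound on $(z-z')\cdot G(z'')$ over $z,z',z''\in Z$. For \eqref{eq:rp} in the basic market, $\lambda$ is constant and $\E_B[g]/\pD$ is a probability vector, so $D=\pD R$ works.

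Fix an $\varepsilon$-Nash equilibrium and $z^*\in Z^*$. Let $\kappa_i\triangleq\varepsilon-K_i$, so that $K_i(v)\ge-\kappa_i$ for all $v\in Z$. By \eqref{eq:zero}, $\sum_iw_i\kappa_i=\varepsilon$. For $\theta\in[0,1]$, let
\[
h_i(\theta)\triangleq(m_i-z^*)\cdot G\big(m_i+\theta(z^*-m_i)\big).
\]
By \eqref{eq:sub}, $-h_i$ is a subgradient selection for $\Phi$ along this segment. Hence $h_i$ is nonincreasing and
\[
\Phi(m_i)-W^*=\int_0^1h_i(\theta)\,d\theta .
\]
For $0<\theta\le s$, the point $v=m_i+(\theta/s_i)(z^*-m_i)$ lies in $Z$ and has $K_i(v)=-\theta h_i(\theta)$. Therefore $h_i(\theta)\le\kappa_i/\theta$ on $(0,s]$, and by monotonicity $h_i\le\kappa_i/s$ on $[s,1]$. Also $h_i\le D$ everywhere. With $\theta_0=\min(s,\varepsilon/D)$, splitting the integral at $\theta_0$ and $s$ gives
\[
\Phi(m_i)-W^*\le\varepsilon+\kappa_i\Big(\ln\frac{s}{\theta_0}+\frac1s-1\Big).
\]
By \eqref{eq:avg} and convexity, $\Phi(m)\le\sum_iw_i\Phi(m_i)$. Averaging with weights $w_i$ thus yields $W(a)-W^*\le\varepsilon/s+\varepsilon\ln(s/\theta_0)$, which is (c). \hfill$\square$

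\subsubsection{Corollary~\ref{cor:basic}} In the basic market, $W$ equals $\pD\E_B[P]$ plus a constant, so Theorem~\ref{thm:main} gives the first sentence for \eqref{eq:rp}. Passing to \eqref{eq:refund} multiplies Player $i$'s gains from deviating by $1-s_i$. This preserves exact equilibria and changes $\varepsilon$ by at most a constant factor.

Here $K_i$ is the expected charge \eqref{eq:rp}, and Claim~\ref{cl:sand} gives $K_i(z^*)\le0$ for $z^*\in Z^*$. If a coalition deviates, every outsider therefore pays at most $0$ in expectation. The charges \eqref{eq:refund} sum to zero, so the coalition's expected charge is at least $0$, which is what it paid before. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:alone}}

\subsubsection{Part (a)} Let $\rho=R/(2T-1)$ and $H=R/(T-1)>2\rho$. Let $b=\rho e_1$ (the mild day) or $b=He_1$ (the severe day), each with probability $1/2$.

The load $x^*=(0,H,\dots,H)$ has peak $H$ on both days. Any load $x$ has peak at least $H+x^1$ on the severe day. Averaging over periods $2,\dots,T$ shows that it has peak at least $H-x^1/(T-1)$ on the mild day. Since $T\ge3$, an expected peak of at most $H$ forces $x^1=0$, and then $x=x^*$. Thus $x^*$ is the unique minimizer, and $\mathcal E^*=\mathcal P^*=H$. By Theorem~\ref{thm:main}(c), $\varepsilon$-Nash loads under RP converge to $x^*$, so $\mathcal P(\mathcal G^{\rm RP})=H$.

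\begin{claim}
For convex nondecreasing $f_i$, the profile $a_i=s_i\rho\,(1,2,\dots,2)$ is a Nash equilibrium.
\end{claim}
\begin{proof}
On the mild day, all total loads equal $2\rho$. Hence $\hat t=1$ on both days, and Player $i$ pays $f_i(s_i\rho)$. Consider a deviation to $a_i+\Delta$. Since $\sum_t\Delta^t=0$, we have $\max_t\Delta^t\ge0$.

If $\Delta^1=\max_t\Delta^t$, then period $1$ remains the peak on both days, and the charge does not fall. Otherwise, the mild day peaks in a period $t\ge2$ with $\Delta^t\ge0$. The expected charge is then at least
\[
\tfrac12f_i(2s_i\rho)+\tfrac12f_i(0)\ge f_i(s_i\rho).\qedhere
\]
\end{proof}

This equilibrium has peaks $2\rho$ and $H+\rho$. Dividing their mean and their maximum by $H$ gives the stated ratios. Under AP, flat consumption is optimal for each Player. It gives peaks $\rho+R/T$ and $H+R/T$, which are larger still.

\subsubsection{Part (b)} Identify Player $i$'s action with $y_i=a_i^1\in[0,r_i]$. Let $Y=\sum_iy_i$ and $\xi=(b^2-b^1+R)/2$. Then $\hat t=1$ exactly when $Y\ge\xi$, and the expected peak is a constant plus $\E|Y-\xi|$. Every bounded distribution of $\xi$ arises from some $B$.

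Suppose that a well-posed stand-alone mechanism has $\mathcal E(\mathcal G^{\rm M})=\mathcal E^*$ for all $B$. By compactness, it has the following property.
\begin{itemize}
\item[($*$)] If the optimal $Y$ is unique, then along any sequence of $\varepsilon_n$-Nash equilibria with $\varepsilon_n\to0$, $Y$ converges to it.
\end{itemize}
Let $\bar f_i(y)=\frac12\big(f_i(y,1)+f_i(y,2)\big)$ and $\mu_i=\inf_y\bar f_i(y)$.

\begin{claim}\label{cl:floor}
We have $f_i(y,1)\ge\mu_i$ for all $y>0$, and $f_i(y,2)\ge\mu_i$ for all $y<r_i$.
\end{claim}
\begin{proof}
Fix $y>0$, and let $\xi$ be uniform on $[-y/2,y/2]$. Take $\varepsilon_n$-Nash equilibria with $\varepsilon_n\to0$. By ($*$), $Y\to0$, so $\mathbb P[\hat t=1]\to1/2$. As $f_i$ is bounded, Player $i$'s expected charge is at least $\mu_i-o(1)$. Deviating to $y$ makes $\hat t=1$ surely and costs $f_i(y,1)$. Hence $f_i(y,1)\ge\mu_i$.

For $y<r_i$, let $\xi$ be uniform on the interval centered at $R$ with half-width $(r_i-y)/2$. Now $Y\to R$, and deviating to $y$ makes $\hat t=2$ surely. The same argument applies.
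\end{proof}

\begin{claim}\label{cl:int}
Some Player $j$ has actions $y_j^n\to y^\circ\in(0,r_j)$ with $f_j(y_j^n,1)\to\mu_j$.
\end{claim}
\begin{proof}
Let $Y_0=\frac12\min_ir_i$, and let $\xi$ be uniform on $[Y_0-n,Y_0+n]$. By ($*$), this game has a $(1/n)$-Nash equilibrium $y^n$ whose total is within $1/n$ of $Y_0$. At every profile, $\mathbb P[\hat t=1]$ is within $R/(2n)$ of $1/2$. The expected charges therefore converge uniformly to $\bar f_i$, and so $\bar f_i(y_i^n)\to\mu_i$ for every $i$.

Pass to a convergent subsequence. Some Player $j$ has a limit $y^\circ\in(0,Y_0]$. For large $n$, Claim~\ref{cl:floor} shows that $f_j(y_j^n,1)$ and $f_j(y_j^n,2)$ are both at least $\mu_j$. Their mean tends to $\mu_j$, so each of them does.
\end{proof}

Next, for every $i$ choose $\tilde y_i^n$ with $f_i(\tilde y_i^n,1)\to\inf_yf_i(y,1)$. These profiles are $o(1)$-Nash equilibria when $\xi\equiv-1$. By ($*$), $\tilde y_i^n\to0$ for every $i$.

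Finally, let $\xi\equiv y^\circ/2$. Let Player $j$ play $y_j^n$, and let each $i\ne j$ play $\tilde y_i^n$. For large $n$, we have $\hat t=1$ whatever a Player $i\ne j$ does, so those Players are within $o(1)$ of a best response.

Player $j$ pays $\mu_j+o(1)$. If a deviation $y$ keeps $\hat t=1$, then $y\ge y^\circ/2-o(1)>0$. If it gives $\hat t=2$, then $y<y^\circ/2<r_j$. In both cases it costs at least $\mu_j$, by Claim~\ref{cl:floor}. We have thus found $o(1)$-Nash equilibria with $Y\to y^\circ$, while the unique optimum is $y^\circ/2$. This contradicts ($*$). \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:unique}}

Write the charges as $f_i(y^{\hat t})$, where $y^t=(u_1^t,\dots,u_N^t)\in[0,1]^N$. Action profiles correspond exactly to tuples $(y^1,\dots,y^T)$ with $\sum_ty^t=\one$.

First, let $b=2Re_t$ with $t$ uniformly random. Then $\hat t$ is uniform at every profile, and every shape is optimal. By (ii), $\sum_tf_i(y^t)\le0$ for every $i$ and every profile. By (i), all these inequalities are equalities.

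Let $y,y'\ge0$ satisfy $y+y'\le\one$. Compare the tuples that begin $(y,y',\one-y-y')$ and $(y+y',0,\one-y-y')$ and are zero afterwards. We obtain
\[
f_i(y)+f_i(y')=f_i(y+y')+f_i(0).
\]
Thus $f_i-f_i(0)$ is a bounded solution of Cauchy's equation on the cube, and hence linear. Using $\sum_tf_i(y^t)=0$ again, we get $f_i(y)=\alpha_i\cdot(y-\one/T)$ for some $\alpha_i\in\mathbb{R}^N$.

Second, take a shape $u^*$ with positive entries, and let $b=R(\one-u^*)$ be deterministic. Then $u^*$ levels the total load and is optimal. Let Player $i$ use $u^*$. Let each $j\ne i$ use $u^*+\zeta_j(e_1-e_2)$, where the $\zeta_j$ are small and $\sum_{j\ne i}s_j\zeta_j\ge0$. Then $\hat t=1$, and (ii) gives
\[
(\alpha_i\cdot\one)\big((u^*)^1-1/T\big)+\sum_{j\ne i}\alpha_{ij}\zeta_j\le0.
\]
Taking $\zeta=0$, with $(u^*)^1$ on either side of $1/T$, shows that $\alpha_i\cdot\one=0$. The remaining linear form is nonpositive on the half-space $\sum_{j\ne i}s_j\zeta_j\ge0$. Hence there is $\kappa_i\ge0$ with $\alpha_{ij}=-\kappa_is_j$ for all $j\ne i$, and so
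\[
f_i(y)=\kappa_i\Big(y_i-\sum_js_jy_j\Big).
\]
By (i), $\kappa_i=s_i\sum_j\kappa_j$. This is \eqref{eq:refund} with $\pD=\sum_j\kappa_j/R$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:worst}}

Note that $\bar P(a)=\max_t(\bar b^t+x^t)$ is continuous in $a$. If $\psi$ is convex and nondecreasing, then $\ell(L)=\pD\psi(\max_tL^t)$ is convex. It has subgradient $\pD\psi'(\max_tL^t)\,e_{\hat t}$, where $\psi'$ is the left derivative. The choices $\psi(p)=\max(p,0)^\delta$ and $\psi(p)=\max(p-C,0)$ give ${\rm RP}_\delta$ and ${\rm RP}[C]$.

By Theorem~\ref{thm:main}, equilibria exist, and every limit of $\varepsilon$-Nash equilibria as $\varepsilon\to0$ minimizes $\E_B[\psi(P)]$. For (a) and (b), it therefore suffices to bound $\bar P(a)$ at any such minimizer $a$.

\subsubsection{Part (a)} Consider a period $t$ with $\bar b^t+x^t=\bar P(a)$. It shows that $P(a;b)\ge\bar P(a)-\gamma$ with probability at least $q(\gamma)$. Comparing $a$ with a profile that attains $\mathcal P^*$ gives
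\[
q(\gamma)\max\big(\bar P(a)-\gamma,0\big)^\delta\le\E_B\big[P(a;b)^\delta\big]\le(\mathcal P^*)^\delta,
\]
which is the stated bound. If $b$ is deterministic, then $q\equiv1$, and we let $\gamma\to0$. In general, we let $\delta\to\infty$ and then $\gamma\to0$.

\subsubsection{Part (b)} If $\mathcal P^*\le C$, the minimum of $\E_B[\max(P-C,0)]$ is $0$. Hence $P(a;b)\le C$ almost surely, and by continuity on the whole support of $B$.

\subsubsection{Part (c)} Under AP, $\varepsilon$-Nash loads converge to $(R/T)\one$. Thus $\mathcal P(\mathcal G^{\rm AP})=\max_t\bar b^t+R/T$ for every distribution.

Fix $B$ and let $\beta=\max_t\bar b^t$. For $\eta\in(0,1)$, let $B_\eta$ equal the point $\beta\one$ with probability $\eta$, and follow $B$ otherwise. Under $B_\eta$, the worst-case peak of a load $x$ is $\beta+\max_tx^t$. The hypothesis applied to $B_\eta$ therefore gives an $\eta$-Nash equilibrium $a^\eta$ for $B_\eta$ with
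\[
\max_tx^t\le R/T+\eta .
\]
Since $\sum_tx^t=R$, these loads converge to $(R/T)\one$ as $\eta\to0$.

Let $Q$ bound the absolute values of the charges for $b\in[0,\beta]^T$. Then $a^\eta$ is an $\varepsilon$-Nash equilibrium for $B$, with $\varepsilon=\eta(1+2Q)/(1-\eta)$. Letting $\eta\to0$ shows that, under $B$,
\[
\mathcal P(\mathcal G^{\rm M})\ge\beta+R/T=\mathcal P(\mathcal G^{\rm AP}).
\]
Together with the hypothesis, this gives equality. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:ext}}

\subsubsection{Part (a)} When the other classes' actions are fixed, a class plays the game of Theorem~\ref{thm:main} with their loads added to the baseline. By convexity, some social optimum uses a single shape within each class. It is a Nash equilibrium by Theorem~\ref{thm:main}(a).

Conversely, take a pure Nash equilibrium. Let class $k$ have total requirement $R_k$ and market mean $(u_k,\lambda_k)\in Z_k$, defined as in the proof of Theorem~\ref{thm:main}. The social cost is
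\[
\sum_kR_k\lambda_k+\E_B\Big[\ell\Big(b+\sum_kR_ku_k\Big)\Big].
\]
By Theorem~\ref{thm:main}(b), each class's mean minimizes this function over $Z_k$ given the others. If the function is differentiable, the first-order conditions of the classes add up to the first-order condition on $\prod_kZ_k$. By convexity, the equilibrium is then optimal.

If $B$ has a density, ties for the peak have probability zero at every $x$. Dominated convergence then shows that the expected peak is differentiable.

\subsubsection{Part (b)} The identity \eqref{eq:zero} and Claim~\ref{cl:sand} hold for each realization of $b$, viewed as a deterministic baseline. Let $u^*$ be a shape that minimizes the expected peak under $B$, and consider the deviations to $r_iu^*$. Taking expectations under the joint distribution, as in \eqref{eq:cce}, gives
\[
\sum_is_i\,\E\big[P(r_iu^*,a_{-i};b)\big]\le\mathcal E^*+(N-1)\varepsilon/\pD .
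\]
Changing Player $i$'s action lowers the load in any period by at most $r_i$, so $P(a;b)\le P(r_iu^*,a_{-i};b)+r_i$. Averaging with weights $s_i$ and using $\sum_is_ir_i\le\max_ir_i$ completes the proof. \hfill$\square$

\end{document}
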